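# Clustering via Similarity Functions: Necessary Conditions and Universal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Vempala asked which properties of a similarity function allow accurate clustering when the output may be a tree or a short list. They and later authors found many sufficient conditions. We prove converses.

Call a property *convex* if it ignores the names of the points, survives averaging of similarity functions, and holds whenever a single threshold reveals the clusters. We show that, up to ties, a convex property allows *some* algorithm to find a tree containing the target if and only if it implies weak stability. Average linkage is therefore universal: it succeeds on every convex property on which any algorithm succeeds, whatever that algorithm's running time. In the list model we prove a dichotomy. For convex properties that hold with slack, either exponentially long lists are needed, or the clusters are separated by a large margin and one fixed algorithm finds a list whose length does not depend on the number of points.

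For arbitrary properties we prove a Helly-type theorem. If any two members of a family of $k$-clusterings become laminar after deleting a $\delta$ fraction of the points, then one tree fits them all with error $O(\sqrt{\delta\log(k/\delta)})$, and this bound is tight. From it we derive a universal algorithm for approximate hierarchies.

**Keywords:** Clustering, Similarity Functions, Average Linkage, Stability, Large Margins, Clustering Complexity, Helly-type Theorems.

## 1 Introduction

A clustering algorithm sees only pairwise similarities, so any guarantee of accuracy rests on an assumed relation between those similarities and the unknown target. Balcan, Blum and Vempala [2008], henceforth BBV, call such a relation a *property*. Since even strong properties leave the target ambiguous, they let the algorithm return a tree with the target among its prunings, or a short list with the target close to an entry. They showed that stability conditions suffice for trees and that margin conditions suffice for lists.

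These results treat one property at a time. They leave open whether quite different conditions, paired with quite different algorithms, might also work. In particular, BBV (Section 9.1) ask whether stability can be weakened without losing the hierarchy.

We show that, for a broad class of properties, stability and margin are *necessary*. The defining requirement is that if two similarity functions each have the property for the same target, then so do their weighted averages. Strict separation, average attraction and strong stability all meet it.

### 1.1 Perspective

The basic theorem of supervised learning identifies the learnable classes and shows that one rule, empirical risk minimization, learns them all. We seek the corresponding statement for clustering. For convex properties it is stronger in two ways. The universal rule need not be told which property holds, and in the exact tree model it runs in polynomial time.

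This settles, for convex properties, the two practical questions behind the framework. The designer of a similarity function who wants an exact hierarchy must achieve weak stability. The user of that function loses nothing by running average linkage.

### 1.2 Our Results

- **Trees.** An open convex property admits exact hierarchical clustering if and only if it implies weak stability, if and only if average linkage succeeds on it (Theorem 3.1). Among such properties that are checked one cluster at a time, strong stability is the unique weakest (Corollary 3.3).

- **Lists.** A convex property with slack of order $\gamma$ either needs lists of length $2^{\Omega(n)}$ or implies a margin of order $\gamma$. In the second case a universal algorithm outputs $\exp(O(k^2\gamma^{-2}\log^2(k/\gamma\epsilon)))$ clusterings, one of which has error at most $\epsilon$ (Theorem 4.1).

- **Arbitrary properties.** The best error in the tree model is controlled by pairs of clusterings. The loss, from $\delta$ to order $\sqrt{\delta\log(k/\delta)}$, cannot be improved (Theorems 5.1 and 5.3).

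- **Approximate trees.** One algorithm, polynomial in $n$ for fixed parameters, finds accurate trees on the instances with slack of every convex property that admits sufficiently accurate trees (Theorem 6.1).

Appendix A shows that the first result is sharp. Without convexity there is no universal algorithm, and if two trees are allowed instead of one, a solvable convex property can be NP-hard.

### 1.3 Related Work

**Sufficient conditions.** The closest work is BBV. The definitions of weak and strong stability are theirs, as is the theorem that average linkage succeeds under weak stability. Bryant and Berry [2001] proved this earlier under a stronger condition. Further sufficient conditions appear in [Awasthi *et al.*, 2012; Daniely *et al.*, 2012; Balcan *et al.*, 2014]. The lower bounds in this literature concern particular properties.

**Axiomatic approaches.** Following Kleinberg [2002], axioms have been used to characterize single linkage [Carlsson and Mémoli, 2010] and the class of linkage methods [Ackerman and Ben-David, 2016]. Kuroda *et al.* [2026] show that hierarchical versions of Kleinberg's axioms admit uncountably many pairwise incompatible maximal methods. We place axioms on the *guarantee* rather than the method, and find that one method then dominates. Combining convexity with symmetry is an idea from the theory of voting rules [Young, 1975].

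**Learning with similarity functions.** Our margin condition and our use of random landmarks follow Balcan and Blum [2006] and Balcan, Blum and Srebro [2008]. The duality between margins and reduced convex hulls is standard [Bennett and Bredensteiner, 2000]. The new part is the necessity of the margin.

**Committee selection.** Theorem 5.1 uses a result of Jiang, Munagala and Wang [2020] on approximately stable committees. We include their argument in the form we need.

## 2 Definitions and Preliminaries

Let $S$ be a set of $n$ points. A *similarity function* $K$ gives each unordered pair of distinct points a value in $[-1,1]$. When a matrix is needed we set $K(x,x)=0$. We write $K(A,B)$ for the average of $K$ over $A\times B$, and set $K(A,\emptyset)=-\infty$.

A *clustering* is a partition of $S$, and a *$k$-clustering* has at most $k$ clusters. The function $E_{\mathcal C}$ is $1$ on pairs inside a cluster of $\mathcal C$ and $0$ on other pairs. A *property* $\mathcal P$ is a set of instances $(\mathcal C,K)$. If $(\mathcal C,K)\in\mathcal P$, we say that each of $\mathcal C$ and $K$ is *valid* for the other.

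Two clusterings are *$\epsilon$-close* if they coincide after deleting at most $\epsilon n$ points. This is the same as having error at most $\epsilon$ under the best matching of labels. There are two models of output.

1. **List model.** The *$(\epsilon,k)$-clustering complexity* of $\mathcal P$ is the least $L$ such that, for every $K$, some list of $L$ clusterings has an entry $\epsilon$-close to each valid $k$-clustering.

2. **Tree model.** Sets $C,D$ *cross* if $C\cap D$, $C\setminus D$ and $D\setminus C$ are all nonempty. A *tree* is a family of pairwise noncrossing sets that includes $S$ and the singletons. A *pruning* is a partition of $S$ into members of the tree. A tree *$\epsilon$-fits* $\mathcal C$ if some pruning is $\epsilon$-close to $\mathcal C$. The *tree error* $\tau_k(\mathcal P)$ is the least $\epsilon$ such that, for every $K$, one tree $\epsilon$-fits all valid $k$-clusterings.

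Two clusterings *cross* if a cluster of one crosses a cluster of the other. Let $\chi(\mathcal C,\mathcal D)$ be the least fraction of points whose deletion removes all such crossings. Deleting points never creates a crossing. By deleting both exceptional sets we see that

$$\text{if one tree $\epsilon$-fits both $\mathcal C$ and $\mathcal D$, then }\chi(\mathcal C,\mathcal D)\le 2\epsilon. \tag{1}$$

An instance is *separated* if, for some $\theta$, we have $K>\theta$ inside clusters and $K<\theta$ between clusters.

**Definition 1.** *A property is **convex** if:*

1. *it is invariant under permutations of $S$;*
2. *for each $\mathcal C$, the similarity functions valid for $\mathcal C$ form a convex set;*
3. *it contains every separated instance.*

*It is **open** if each of these sets is open in the space of similarity functions.*

Strict separation and strong stability are open and convex. So are the strict, zero-gap forms of average attraction (at every point), strong stability of large subsets, strong attraction and stable split (BBV, Properties 3, 9, 14 and 15). Nonlinear conditions qualify too. The Bryant–Berry condition asks that certain concave functions of $K$ be positive, so it is convex. Max stability and conditions with an unspecified set of outliers are in general not convex.

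**Slack.** An instance $(\mathcal C,K)$ has *slack* $\gamma$ if every function within $\gamma$ of $K$ on each pair is a similarity function valid for $\mathcal C$. Let $\mathcal P_\gamma$ be the set of these instances. Slack plays the role of the gap in BBV: if $K$ satisfies one of their conditions above with gap $\gamma$, then $K/2$ has slack $\Omega(\gamma)$. If $\mathcal P$ is convex, then $\mathcal P_\gamma$ inherits conditions 1 and 2.

For a partition $\mathcal Q$, let $K_{\mathcal Q}$ replace each value of $K$ by the average over all pairs of distinct points that lie in the same parts as that pair.

**Lemma 2.1.** *Let $\mathcal P$ be convex and let $\mathcal Q$ refine $\mathcal C$. If $(\mathcal C,K)$ is in $\mathcal P$, then so is $(\mathcal C,K_{\mathcal Q})$. The same holds for $\mathcal P_\gamma$.*

*Proof:* A permutation that preserves each part of $\mathcal Q$ fixes $\mathcal C$. The average of the images of $K$ under all such permutations is $K_{\mathcal Q}$. ∎

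### 2.1 Structure of this paper

Section 3 treats exact trees and Section 4 treats lists. Section 5 concerns arbitrary properties. Section 6 combines Sections 3 and 5.

## 3 Stability-based Properties

We recall Properties 8 and 7 of BBV. In both, $C_i$ and $C_j$ range over distinct target clusters, $\emptyset\ne A\subsetneq C_i$, and $\emptyset\ne B\subseteq C_j$. We abbreviate $A'=C_i\setminus A$ and $B'=C_j\setminus B$.

**Property 1.** *An instance is **weakly stable** if always $K(A,B)<\max\{K(A,A'),K(B,B')\}$.*

**Property 2.** *An instance is **strongly stable** if always $K(A,B)<K(A,A')$.*

Call $(A,B)$ a *blocking pair* if $K(A,B)>\max\{K(A,A'),K(B,B')\}$.

**Theorem 3.1.** *For an open convex property $\mathcal P$, the following are equivalent.*

*(a) Some randomized algorithm, of unrestricted running time, outputs on every instance of $\mathcal P$ a tree that has the target as a pruning with probability greater than $1/2$.*

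*(b) No similarity function is valid for two crossing clusterings.*

*(c) Every instance of $\mathcal P$ is weakly stable.*

*(d) On every instance of $\mathcal P$, average linkage outputs a tree that has the target as a pruning, however ties are broken.*

A blocking pair need not make the given instance ambiguous. The main step is to show that it forces the property to contain another instance that is.

**Lemma 3.2.** *Let $\mathcal P$ be convex and let $(\mathcal C,K)\in\mathcal P$ have a blocking pair $(A,B)$. Form $\mathcal D$ from $\mathcal C$ by replacing $C_i,C_j$ with $A\cup B$, $A'$ and, if it is nonempty, $B'$. Then some $K^*$ is valid for both $\mathcal C$ and $\mathcal D$.*

*Proof:* Let $\mathcal Q$ be the common refinement of $\mathcal C$ and $\mathcal D$, and put
$$\Delta=K(A,B)-\max\{K(A,A'),K(B,B')\}>0.$$
For small $t>0$, define $a>b>0$ by $a+b=1-t$ and $a-b=t\Delta/2$. Set
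$$K^*=aE_{\mathcal C}+bE_{\mathcal D}+tK_{\mathcal Q}.$$

Since $a>b$, the function $(aE_{\mathcal C}+bE_{\mathcal D})/(1-t)$ is separated for $\mathcal C$, and hence valid for $\mathcal C$. So is $K_{\mathcal Q}$, by Lemma 2.1. Their convex combination $K^*$ is therefore valid for $\mathcal C$.

We claim that $K^*$ is separated for $\mathcal D$ when $t$ is small. As $t\to0$, its value tends to $1$ on pairs joined by both clusterings, to $0$ on pairs joined by neither, and to $1/2$ on the rest. It thus suffices to compare the pairs joined by exactly one clustering.

The pairs joined only by $\mathcal D$ form $A\times B$, where $K^*=b+tK(A,B)$. The pairs joined only by $\mathcal C$ form $A\times A'$ and $B\times B'$, where
$$K^*\le a+t\,(K(A,B)-\Delta)=b+tK(A,B)-t\Delta/2.$$
This proves the claim, so $K^*$ is valid for $\mathcal D$. ∎

*Proof of Theorem 3.1:* No tree has two crossing clusterings as prunings, so (a) implies (b).

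Suppose $(\mathcal C,K)\in\mathcal P$ violates weak stability at $(A,B)$. By openness, $(1-\eta)K+\eta(1-2E_{\mathcal C})$ is valid for small $\eta>0$, and for this function $(A,B)$ is a blocking pair. Since $C_i$ crosses $A\cup B$, Lemma 3.2 contradicts (b). Thus (b) implies (c).

That (c) implies (d) is Theorem 5.4 of BBV, whose argument we recall. Inductively, each current cluster is a proper subset of a target cluster or a union of target clusters. The first merge to break this invariant joins some $A\subsetneq C_i$ to some $B$ disjoint from $C_i$, where $v=K(A,B)$ is the largest value among current pairs. Since $A'$ is a union of current clusters, $K(A,A')\le v$. If $B\subsetneq C_j$, then likewise $K(B,B')\le v$. Otherwise some target cluster $C_j\subseteq B$ has $K(A,C_j)\ge v$. Both cases contradict weak stability.

Finally, (d) implies (a). ∎

**Note.** Openness serves only to break ties. Without it, (a) still excludes blocking pairs, so average linkage succeeds on every instance in which the compared averages are distinct. Also, Lemma 3.2 uses only mixtures of $E_{\mathcal C}$, $E_{\mathcal D}$ and permuted copies of $K$. It therefore remains true if Definition 1 is restricted to cosine similarities, or to functions $1-d$ with $d$ a pseudometric.

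Call a property *local* if it asks each cluster $C$ to pass a test that depends only on $C$ and the similarities of pairs meeting $C$. Strong stability is local, because it suffices to check singletons $B$.

**Corollary 3.3.** *A local, open, convex property satisfies the conditions of Theorem 3.1 if and only if it implies strong stability.*

*Proof:* Strong stability implies weak stability. Conversely, suppose a valid instance is not strongly stable. Perturbing as above, we may assume $K(A,B)>K(A,A')$. Let $F$ be the indicator of the pairs inside $B$ or inside $B'$, and put
$$K'=0.9\,(\eta E_{\mathcal C}+F/2)+0.1\,K.$$
For small $\eta>0$ the function in parentheses is separated for $\mathcal C$, so $K'$ is valid for $\mathcal C$. We also have $K'(A,B)>K'(A,A')$.

Under $K'$, pairs inside $B$ have value at least $0.35$ and pairs leaving $B$ have value below $0.2$. Resetting the pairs that avoid $B$ to $1$ gives a separated instance with target $\{B,S\setminus B\}$. By locality, $B$ passes its test under $K'$. The same holds for $B'$ if it is nonempty.

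So $K'$ remains valid when $C_j$ is split into $B$ and $B'$. Now $B$ is a whole cluster, so $(A,B)$ is a blocking pair, contradicting (c). ∎

## 4 Margin-based Properties

BBV found clustering complexity independent of $n$ for average attraction, and exponential in $n$ for a slight weakening of it (their Theorems 4.1 and 4.5). We show that nothing lies in between for convex properties with slack, and that the margin decides which case occurs.

Let $W_\nu$ be the set of $w\in\mathbb R^S$ with $\sum_y|w(y)|\le1$ and $|w(y)|\le 1/(\nu n)$ for all $y$. Write $f_w(x)=\sum_y w(y)K(x,y)$.

**Property 3.** *An instance has **$(\nu,\mu)$-margin** if for any two distinct clusters $C_i,C_j$ there are $w\in W_\nu$ and $b\in[-1,1]$ such that $f_w\ge b+\mu$ on all but $3\nu n$ points of $C_i$, and $f_w\le b-\mu$ on all but $3\nu n$ points of $C_j$.*

This is a pairwise form of BBV's generalized large margin property, with signed weights and an offset.

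**Theorem 4.1.** *Let $\mathcal P$ be convex, $k\ge2$, $\gamma,\epsilon\in(0,1)$ and $\nu=\epsilon/(3k^2)$. For $n\ge n_0(\gamma,\nu)$, at least one of the following holds.*

*(a) The $(\nu/4,k)$-clustering complexity of $\mathcal P_{\gamma/5}$ is at least $2^{\nu n/3}$.*

*(b) Every instance of $\mathcal P_\gamma$ with at most $k$ clusters has $(\nu,\gamma/6)$-margin. On each such instance Algorithm 1 outputs $\exp(O(k^2\gamma^{-2}\log^2(k/\gamma\epsilon)))$ clusterings, and with probability at least $3/4$ one of them is $\epsilon$-close to the target.*

By Lemma 4.2 of BBV, in case (b) the $(2\epsilon,k)$-clustering complexity of $\mathcal P_\gamma$ is at most twice the length of this list. So, for a convex property defined for every $n$, if the complexity of $\mathcal P_\gamma$ is $2^{o(n)}$ for all $\gamma,\epsilon,k$, then it is bounded for all $\gamma,\epsilon,k$.

The theorem follows from the next two lemmas.

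**Lemma 4.2.** *If $n\ge n_0(\gamma,\nu)$ and some $(\mathcal C,K)\in\mathcal P_\gamma$ with at most $k$ clusters lacks $(\nu,\gamma/6)$-margin, then (a) holds.*

*Proof:* Put $\mu=\gamma/6$, and let $C_i,C_j$ be a pair for which the margin fails. Both have more than $3\nu n$ points, since otherwise $w=0$ and $b=\pm\mu$ would work. We construct a valid instance in which many points of $C_i$ and $C_j$ are interchangeable.

*Step 1: two similar subsets.* Let $p$ and $q$ range over distributions on $C_i$ and $C_j$ respectively, with all masses at most $1/(\nu n)$. For $w\in W_\nu$, put $\alpha=\min_p p^\top Kw$ and $\beta=\max_q q^\top Kw$.

Fewer than $\nu n$ points of $C_i$ have $f_w<\alpha$, since otherwise the uniform distribution on them would contradict the definition of $\alpha$. Similarly, fewer than $\nu n$ points of $C_j$ have $f_w>\beta$. As the margin fails for $b=(\alpha+\beta)/2$, we have $\alpha-\beta<2\mu$ for every $w$. By the minimax theorem and the symmetry of $W_\nu$, there are $p,q$ with
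$$|(p-q)^\top Kw|<2\mu\quad\text{for all }w\in W_\nu.$$

Put each $x\in C_i$ into $A$ independently with probability $\nu n\,p(x)$. By Hoeffding's inequality and a union bound, for large $n$ there is an outcome in which $|A|$ and all the sums $\sum_{x\in A}K(x,y)$, $y\in S$, are within $n^{2/3}$ of their means. Add or remove $O(n^{2/3})$ points of $C_i$ so that $|A|=r:=\lceil\nu n\rceil$. Obtain $B\subseteq C_j$ from $q$ in the same way. The uniform distribution on any set of at least $\nu n$ points lies in $W_\nu$, so
$$|K(A,V)-K(B,V)|\le2\mu+o(1)\quad\text{whenever }|V|\ge\nu n. \tag{2}$$

*Step 2: making them interchangeable.* Let $A'=C_i\setminus A$ and $B'=C_j\setminus B$. Each has at least $\nu n$ points. Let $\mathcal Q$ consist of $A,B,A',B'$ and the other clusters. By Lemma 2.1, $K_{\mathcal Q}$ has slack $\gamma$.

Modify $K_{\mathcal Q}$ as follows:

- give the pairs inside $A$ and inside $B$ the value $K(A,B)$;
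- give $B\times A'$ the value $K(A,A')$;
- give $B\times B'$ the value $K(A,B')$.

Apply (2) with $V=A,B,A',B'$, noting that the diagonal affects $K(A,A)$ and $K(B,B)$ by $O(1/r)$. For large $n$, no value moves by more than $3\mu=\gamma/2$. The resulting function $K_1$ thus has slack $\gamma/2$.

Let $U=A\cup B$. Define $H=-K_1$ on the pairs between $U$ and $S\setminus(C_i\cup C_j)$, and $H=1$ on all other pairs. Then $K^*=(K_1+H)/2$ is invariant under all permutations of $U$.

The function $H'=(1-\gamma/10)H+(\gamma/10)E_{\mathcal C}$ is separated for $\mathcal C$ and is within $\gamma/10$ of $H$. For any $F$ with $|F|\le\gamma/5$,
$$K^*+F=\tfrac12\,(K_1+2F+H-H')+\tfrac12H',\qquad |2F+H-H'|\le\gamma/2.$$
Hence $K^*+F$ is valid for $\mathcal C$, and $K^*$ has slack $\gamma/5$.

*Step 3: counting.* For each $r$-subset $J\subseteq U$, form $\mathcal C_J$ by replacing $C_i,C_j$ with $A'\cup J$ and $B'\cup(U\setminus J)$. By invariance, $(\mathcal C_J,K^*)\in\mathcal P_{\gamma/5}$.

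If $\mathcal C_J$ and $\mathcal C_{J'}$ are $(\nu/4)$-close to the same list entry, they coincide after deleting at most $\nu n/2$ points. Some point of $A'$ survives, so all of $J\triangle J'$ was deleted, and $|J\triangle J'|\le r/2$. One entry therefore covers at most $\sum_{l\le r/2}\binom{2r}{l}\le2^{1.63r}$ sets $J$. For large $n$ the list needs at least $\binom{2r}{r}2^{-1.63r}\ge2^{r/3}$ entries. ∎

---

**Algorithm 1** Universal Algorithm, List Model

Input: $S$, $K$, and parameters $k,\nu,\mu$.

1. Set $d=\lceil8\mu^{-2}\ln(10/\nu)\rceil$. Draw $N=\lceil20k^2d/\nu\rceil$ independent uniform landmarks from $S$.
2. Form every test "$\frac1d\sum_{l=1}^d s_lK(x,y_l)\ge\hat b$", where the $y_l$ are landmarks, $s_l=\pm1$, and $\hat b\in[-1,1]$ is a multiple of $\mu/2$.
3. For each $k'\le k$ and each assignment of a test to every pair $i<j\le k'$, output one clustering. At a point $x$, label $i$ beats $j$ if their test holds, and otherwise $j$ beats $i$. Give $x$ the label that beats all others, or label $1$ if there is none.

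---

**Lemma 4.3.** *If a $k$-clustering has $(\nu,\mu)$-margin, then with probability at least $3/4$ Algorithm 1 outputs a clustering $3k^2\nu$-close to it. The list has at most $k\,\big((2N)^d(4/\mu+1)\big)^{k^2}$ entries.*

*Proof:* The count is immediate. For the analysis, continue the sequence of landmarks indefinitely.

Fix a pair of clusters, with its $w$ and $b$. Choose a distribution $u$ with $|w|\le u\le1/(\nu n)$. Accept each landmark $y$ with probability $\nu n\,u(y)$, and give it a random sign $s$ of mean $w(y)/u(y)$. The accepted landmarks are independent draws from $u$, and $\mathbf E[sK(x,y)]=f_w(x)$.

Accepting $d$ landmarks takes $d/\nu$ draws in expectation. By Markov's inequality and a union bound, $N$ draws suffice for all pairs except with probability $1/40$.

Take the test formed from the first $d$ accepted landmarks and a value $\hat b$ within $\mu/2$ of $b$. By Hoeffding's inequality, it errs on a point that satisfies its margin inequality with probability at most $e^{-d\mu^2/8}\le\nu/10$. So with probability at least $9/10$ there are at most $k\nu n$ such errors over all pairs. At most $3k(k-1)\nu n$ points violate a margin inequality. Every remaining point receives its correct label. ∎

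## 5 Arbitrary Properties

We now drop convexity. By (1), a large value of $\chi(\mathcal C,\mathcal D)$ for two valid clusterings rules out an accurate tree. We show that this is essentially the only obstruction, however many clusterings are valid.

**Theorem 5.1.** *Let $0<\delta\le1$, and let $\mathcal F$ be a family of $k$-clusterings with $\chi(\mathcal C,\mathcal D)\le\delta$ for all $\mathcal C,\mathcal D\in\mathcal F$. Then one tree $\epsilon$-fits every member of $\mathcal F$, where*
$$\epsilon=35\sqrt{\delta\ln(ek/\delta)}.$$

Thus, for any property, if $\delta>0$ is the largest value of $\chi$ between $k$-clusterings valid for a common $K$, then
$$\delta/2\le\tau_k(\mathcal P)\le35\sqrt{\delta\ln(ek/\delta)}.$$
For comparison, the tree-fixing argument of BBV (Theorem 5.5) turns overlaps of relative size $\delta$ between individual clusters into error of order $k\sqrt\delta$.

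We build the tree from a few members of $\mathcal F$, chosen by an election. A *voter* is a function $\sigma:\mathcal F\to\mathbb R\cup\{-\infty\}$. Write $\sigma(R)=\max_{\mathcal D\in R}\sigma(\mathcal D)$, with $\sigma(\emptyset)=-\infty$.

**Lemma 5.2** (after Jiang *et al.* [2020]). *For any distribution of voters and any power of two $t\ge1$, there is $R\subseteq\mathcal F$ with $|R|\le2t$ such that $\Pr_\sigma[\sigma(\mathcal C)>\sigma(R)]\le8/t$ for all $\mathcal C\in\mathcal F$.*

*Proof:* We use induction on $t$. The case $t\le8$ is trivial.

Among $t+1$ independent draws from any distribution on $\mathcal F$, the last scores strictly highest with probability at most $1/(t+1)$. By the minimax theorem, there is a distribution $\Lambda$ on sets of size at most $t$ such that
$$\Pr_{\sigma,\,R'\sim\Lambda}[\sigma(\mathcal C)>\sigma(R')]\le1/t\quad\text{for all }\mathcal C.$$

Say that $\sigma$ *accepts* $R$ if $\Pr_{R'\sim\Lambda}[\sigma(R')\le\sigma(R)]\ge1/4$. Each voter rejects a draw from $\Lambda$ with probability at most $1/4$. So some $R_1$ of size at most $t$ is rejected by at most a quarter of the voters. By the display, the voters who accept $R_1$ and strictly prefer $\mathcal C$ to it have mass at most $4/t$.

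Apply the induction hypothesis with $t/2$ to the rejecting voters, if there are any, to obtain $R_2$ of size at most $t$. For $R=R_1\cup R_2$, the probability in question is at most $4/t+\frac14\cdot16/t=8/t$. ∎

*Proof of Theorem 5.1:* Put $L=\ln(k/\delta)$. Let $u_{\mathcal C}(x)=\ln(|C|/n)$, where $C$ is the cluster of $\mathcal C$ containing $x$. Call $C$ *large* if $|C|\ge\delta n/k$, that is, if $u_{\mathcal C}(x)\ge-L$.

*The election.* Draw $x\in S$ and $\theta\in[-L,1]$ uniformly and independently. This voter gives $\mathcal D$ the score $u_{\mathcal D}(x)$ if it is at most $\theta$, and $-\infty$ otherwise. Take $R$ from Lemma 5.2, with $t$ to be chosen later.

*The tree.* Let $\Pi_m$ be the partition in which two points are equivalent if every cluster of size at least $m$, from any member of $R$, contains both or neither. Each $\Pi_m$ refines $\Pi_{m+1}$, and $\Pi_n=\{S\}$. So the classes of $\Pi_1,\dots,\Pi_n$, together with the singletons, form a tree $T(R)$.

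Fix $\mathcal C\in\mathcal F$. For $x$ in a large cluster of $\mathcal C$, define
$$g(x)=\min\Big(\{1\}\cup\{u_{\mathcal D}(x)-u_{\mathcal C}(x):\ \mathcal D\in R,\ u_{\mathcal D}(x)\ge u_{\mathcal C}(x)\}\Big).$$
Every voter $(x,\theta)$ with $u_{\mathcal C}(x)\le\theta<u_{\mathcal C}(x)+g(x)$ strictly prefers $\mathcal C$ to $R$. Therefore
$$\sum_x g(x)\le8(L+1)\,n/t. \tag{3}$$

*The exceptional set.* Fix $\mathcal D\in R$. Let $Z_0$ be a set of at most $\delta n$ points whose deletion removes all crossings between $\mathcal C$ and $\mathcal D$.

For each $C\in\mathcal C$, pick if possible one $D\in\mathcal D$ with $|D|\ge|C|$ and $\emptyset\ne D\setminus Z_0\subseteq C$, and delete $C\setminus D$ as well. This costs
$$|C\setminus D|\le|D\setminus C|\le|D\cap Z_0|$$
points. Different clusters $C$ pick different clusters $D$, so at most $2\delta n$ points are deleted in all.

What remains of any $C$ is now contained in, or disjoint from, each cluster of $\mathcal D$ of size at least $|C|$. If $C$ made a pick, this holds because the remainder lies inside the pick. Otherwise it holds because there are no crossings outside $Z_0$.

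Let $Z$ be the union of the deleted sets over $\mathcal D\in R$, so that $|Z|\le4t\delta n$. For a large cluster $C$ with $C^\circ:=C\setminus Z$ nonempty, the set $C^\circ$ lies in a single class $N_C$ of $\Pi_{|C|}$. In particular $g$ takes a single value $g_C$ on $C^\circ$.

If $g_C<1$, then $N_C$ lies in a cluster of size $e^{g_C}|C|\le(1+2g_C)|C|$. Hence
$$|N_C\setminus C^\circ|\le2g_C|C^\circ|+3|C\cap Z|. \tag{4}$$

*The pruning.* Take the maximal sets among the nodes $N_C$ with $g_C<1$. For each, name one corresponding cluster $C$ as its *owner*. Complete these disjoint nodes to a pruning using singletons. The pruning agrees with $\mathcal C$ on the union of the sets $C^\circ$ over the owners.

Every other point lies in $Z$, or lies in a cluster that is not large, or has $g(x)=1$, or lies in $N_C\setminus C^\circ$ for some owner $C$. By (3) and (4), the number of such points is at most
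$$4|Z|+\delta n+2\sum_xg(x)\le\Big(16t\delta+\delta+\frac{16(L+1)}t\Big)n.$$
Choose $t$ to be a power of two within a factor $\sqrt2$ of $\sqrt{(L+1)/\delta}$. The right side is then at most $35\sqrt{\delta(L+1)}\,n$. ∎

We now show that both the square root and the logarithm are needed.

**Theorem 5.3.** *Let $q$ be prime and let $h$ be an integer with $\log_2q\le h\le q/2$. Put $k=q^24^h$ and $\delta=2h/q^2$. There is a family of $k$-clusterings with pairwise $\chi\le\delta$ such that every tree has error at least $h/(4q)=\Omega\big(\sqrt{\delta\ln(ek/\delta)}\big)$ on some member.*

*Proof:* Divide $S$ into regions indexed by $(y,z)\in\mathbb F_q^2$. Each region is a copy of the set of strings of $h$ pairs of bits. For $j\le h$ and $b\in\{1,2\}$, the partition of *type* $(j,b)$ groups strings by their first $j-1$ pairs and bit $b$ of pair $j$. Identify the $2h$ types with distinct elements of $\mathbb F_q$.

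For $a\in\mathbb F_q$, the clustering $\mathcal C_a$ partitions region $(y,z)$ according to type $ay+z$. If that element is not a type, the region is left whole.

Two types cross only if they have the same $j$ and different $b$. For $a\ne a'$ the map $(y,z)\mapsto(ay+z,a'y+z)$ is a bijection. So $\mathcal C_a$ and $\mathcal C_{a'}$ cross in only $2h$ of the $q^2$ regions, and $\chi(\mathcal C_a,\mathcal C_{a'})\le\delta$.

Suppose a tree has, for each $a$, a pruning that agrees with $\mathcal C_a$ outside a set $Z_a$. Fix a region with $y\ne0$ and a level $j$. Exactly one $a$ has type $(j,1)$ there, and exactly one $a'$ has type $(j,2)$.

The strings sharing their first $j-1$ pairs fall into four equal quadrants according to pair $j$. One clustering groups the quadrants into rows and the other into columns. If three quadrants had points outside $Z_a\cup Z_{a'}$, a row and a column would still cross. So $Z_a\cup Z_{a'}$ contains at least half of the region.

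At least half of the regions have $y\ne0$. Summing over them and over $j$ gives $\sum_a|Z_a|\ge hn/4$, so some $|Z_a|\ge hn/(4q)$. Finally, $h/(4q)=\sqrt{\delta h/32}$ and $\ln(ek/\delta)=O(h)$. ∎

## 6 Approximate Hierarchies

A convex property that permits a small error may have small blocking pairs, and these can mislead average linkage. A universal algorithm exists nonetheless.

**Theorem 6.1.** *For every $k\ge2$ and $\gamma,\epsilon\in(0,1)$ there are $\delta=\epsilon^3(\gamma/k)^{O(1/\gamma)}$ and a randomized algorithm with the following guarantee. For every convex $\mathcal P$ with $\tau_{k+1}(\mathcal P)\le\delta$, and every instance of $\mathcal P_\gamma$ with at most $k$ clusters, the output tree $\epsilon$-fits the target with probability at least $3/4$. The algorithm does not depend on $\mathcal P$. Its running time is polynomial in $n$, with exponent depending on $k,\gamma,\epsilon$.*

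The proof uses the following condition, in the notation of Section 3.

**Property 4.** *An instance is **$(s,\gamma)$-stable** if*
$$K(A,B)+\gamma\le\max\{K(A,A'),K(B,B')\}$$
*whenever $|A|,|A'|,|B|\ge sn$ and $B'$ is either empty or of size at least $sn$.*

**Lemma 6.2.** *If $\mathcal P$ is convex and $\tau_{k+1}(\mathcal P)<s/2$, then every instance of $\mathcal P_\gamma$ with at most $k$ clusters is $(s,2\gamma)$-stable.*

*Proof:* Suppose $(A,B)$ violates the condition. Lower all similarities inside clusters by $\gamma$, and raise the others by $\gamma$. The result is valid and has $(A,B)$ as a blocking pair.

By Lemma 3.2, some function is valid both for $\mathcal C$ and for a $(k+1)$-clustering $\mathcal D$ containing $A\cup B$. To uncross $C_i$ and $A\cup B$ one must delete all of $A$, of $A'$ or of $B$. So $\chi(\mathcal C,\mathcal D)\ge s$, contradicting (1). ∎

**Lemma 6.3.** *Put $\rho=\gamma/(8k)$ and $m=\lceil3/\gamma\rceil$. If two $k$-clusterings $\mathcal C,\mathcal D$ are $(s,\gamma)$-stable for the same $K$, then $\chi(\mathcal C,\mathcal D)\le k^2s\rho^{-2m}$.*

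*Proof:* For a nonempty *cell* $X=C\cap D$, with $C\in\mathcal C$ and $D\in\mathcal D$, put
$$\ell(X)=\min\{|X|,|C\setminus X|,|D\setminus X|\},\qquad v(X)=\max\{K(X,C\setminus X),K(X,D\setminus X)\}.$$
We claim that if $\rho^2\ell(X)\ge sn$, then some cell $Y$ has $\ell(Y)\ge\rho^2\ell(X)$ and $v(Y)\ge v(X)+3\gamma/4$.

By symmetry, assume $v(X)=K(X,D\setminus X)$. Cells smaller than $\rho\ell(X)$ make up at most a $\gamma/8$ fraction of $D\setminus X$. Discarding a fraction $\phi$ of a set changes an average by at most $2\phi$. So some cell $Y=C'\cap D$, with $C'\ne C$, has $|Y|\ge\rho\ell(X)$ and $K(X,Y)\ge v(X)-\gamma/4$.

If $|C'\setminus Y|<\rho|Y|$, then $K(X,C')\ge v(X)-\gamma/2$, and $(X,C')$ violates the stability of $\mathcal C$. Thus $|C'\setminus Y|\ge\rho^2\ell(X)$. Since $X\subseteq D\setminus Y$, we get $\ell(Y)\ge\rho^2\ell(X)$.

Now apply the stability of $\mathcal C$ to $(X,Y)$. Because $K(X,C\setminus X)\le v(X)$, we must have $K(Y,C'\setminus Y)\ge v(X)+3\gamma/4$. This proves the claim.

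Averages lie in $[-1,1]$, so the claim cannot be applied $m$ times in succession. Every cell therefore has $\ell(X)<sn\rho^{-2m}$. Deleting the smallest of the three sets for each of the at most $k^2$ cells removes all crossings. ∎

*Proof of Theorem 6.1:* Let $\beta=c\epsilon^3/k$, where the absolute constant $c$ is small enough that $35\sqrt{\beta\ln(ek/\beta)}\le\epsilon$. Put $s=\beta\rho^{2m}/k^2$ and $\delta=s/3$.

We use the weak regularity theorem of Frieze and Kannan [1999]. For fixed $\eta>0$, it finds in polynomial time, with probability at least $3/4$, a partition $\mathcal Q$ with $O_\eta(1)$ parts whose matrix $\bar K$ of block averages satisfies
$$\Big|\sum_{x\in U,\,y\in V}\big(K(x,y)-\bar K(x,y)\big)\Big|\le\eta n^2\quad\text{for all }U,V\subseteq S.$$
Take $\eta=\gamma s^2/2$. Then every average in Property 4 moves by at most $\gamma/2$.

Let $\mathcal F$ be the family of $k$-clusterings that are $(s,\gamma)$-stable for $\bar K$. By Lemma 6.2, it contains the target. By Lemma 6.3 and the proof of Theorem 5.1, there is $R\subseteq\mathcal F$, of size bounded in terms of $k$ and $\epsilon$, such that $T(R)$ $\epsilon$-fits all of $\mathcal F$. The algorithm searches for such an $R$ and outputs $T(R)$.

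It remains to bound the time. The family $\mathcal F$ is invariant under permutations that preserve the parts of $\mathcal Q$. Up to these permutations, a tuple of boundedly many $k$-clusterings and subsets is determined by the number of points in each atom of their common refinement with $\mathcal Q$. So $n^{O(1)}$ cases cover all choices of $R$, of a further clustering to be fitted, and of the sets $A,B$ that test membership in $\mathcal F$. Each $T(R)$ has boundedly many prunings, and the distance between two clusterings is computed by bipartite matching. ∎

## 7 Conclusions and Discussion

The two kinds of condition that BBV showed to be sufficient are, for convex properties, also necessary. Hierarchies require stability, and lists of subexponential length require a margin once slack is allowed. In each case one algorithm serves all properties at once. For exact trees, any guarantee that goes beyond average linkage must give up one of the three conditions of Definition 1.

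### 7.1 Open questions

Theorem 3.1 concerns symmetric similarity functions. Is there a universal algorithm for a comparably broad class of asymmetric ones? Can the characterization be extended to properties that become convex once a hidden witness, such as a set of outliers or centers, is fixed? Finally, Theorem 5.3 needs $k$ to grow as $\delta$ shrinks. What is the correct dependence on $\delta$ in Theorem 5.1 for fixed $k$?

## References

[Ackerman and Ben-David, 2016] M. Ackerman and S. Ben-David. A characterization of linkage-based hierarchical clustering. *JMLR*, 17, 2016.

[Awasthi *et al.*, 2012] P. Awasthi, A. Blum, and O. Sheffet. Center-based clustering under perturbation stability. *Information Processing Letters*, 112, 2012.

[Balcan and Blum, 2006] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In *ICML*, 2006.

[Balcan, Blum and Srebro, 2008] M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. In *COLT*, 2008.

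[Balcan, Blum and Vempala, 2008] M.-F. Balcan, A. Blum, and S. Vempala. Clustering via similarity functions: theoretical foundations and algorithms. Preliminary version in *STOC*, 2008. Our numbering refers to the full version.

[Balcan *et al.*, 2014] M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *JMLR*, 15, 2014.

[Bennett and Bredensteiner, 2000] K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. In *ICML*, 2000.

[Bryant and Berry, 2001] D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics*, 27, 2001.

[Carlsson and Mémoli, 2010] G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR*, 11, 2010.

[Daniely *et al.*, 2012] A. Daniely, N. Linial, and M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891, 2012.

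[Frieze and Kannan, 1999] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[Garey *et al.*, 1976] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[Jiang *et al.*, 2020] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

[Kleinberg, 2002] J. Kleinberg. An impossibility theorem for clustering. In *NIPS*, 2002.

[Kuroda *et al.*, 2026] D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

[Young, 1975] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28, 1975.

## A Limits of Universality

### A.1 Convexity is needed

*Max stability* is Property 2 with maxima in place of averages. It meets conditions 1 and 3 of Definition 1, and single linkage solves it (BBV, Theorem 5.1).

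Take four points with
$$K(a,a')=1,\quad K(a,b)=0.6,\quad K(a,c)=K(a',c)=0.5,\quad K(a',b)=K(b,c)=0.$$
Checking the six nonempty proper subsets of each triple shows that $\{\{a,a',b\},\{c\}\}$ is max stable and $\{\{a,a',c\},\{b\}\}$ is strongly stable. These clusterings cross. So no algorithm succeeds with probability above $1/2$ on both properties.

### A.2 Computational Hardness Results

The following construction adapts the unique best cut property of BBV (Appendix B.1).

**Theorem A.1.** *There is an open convex property such that, for every $K$, two trees contain all valid clusterings as prunings. Unless P = NP, no polynomial-time algorithm outputs a list of trees one of which has the target as a pruning.*

*Proof:* If $\mathcal C$ has two clusters of equal size, declare $K$ valid when the total similarity across $\mathcal C$ is strictly smaller than across any other bisection. For every other $\mathcal C$, declare $K$ valid when the instance is separated. Both conditions are invariant and define open convex sets. All bisections cut equally many pairs, so a separated bisection is valid. Hence Definition 1 holds.

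For a given $K$, the average linkage tree contains every separated clustering as a pruning. At most one bisection is valid, and a second tree contains it.

Given a graph, number the vertex pairs $l=1,2,\dots$. Give pair $l$ similarity $(1+2^{-l})/2$ if it is an edge, and $2^{-l}/2$ otherwise. Exactly one bisection is valid, and it is a minimum bisection of the graph. It can be recovered from a list of trees by examining their nodes of size $n/2$. Minimum bisection is NP-hard [Garey *et al.*, 1976]. ∎

Choosing one of the two trees at random succeeds with probability at least $1/2$. So, unless P = NP, the threshold $1/2$ in Theorem 3.1(a) cannot be lowered. Keeping only the bisection instances shows in the same way that condition 3 of Definition 1 cannot be dropped.
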